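# Existence of efficient solutions in nonsmooth vector optimization without weak lower semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector optimization problems between Banach spaces, ordered by a proper closed convex cone with nonempty interior. Suppose that the feasible set is relatively weakly compact and that the sublevel sets are norm closed. We prove that efficient solutions exist if chords leave the sublevel sets with relative speed at most $\kappa$, where $\kappa$ times the Kottman constant of the space is less than 1. The sublevel sets need not be convex or weakly closed, and no Palais–Smale condition is assumed. In particular, a compactly Lipschitz invex problem on a closed bounded subset of a Hilbert space is solvable if the angle between the kernel $\eta(y,x)$ and $y-x$ is bounded by a constant smaller than $\pi/4$. The threshold is exact in $\ell_p$ for $1<p\leqslant 2$, and $1/2$ is the exact threshold for the class of all reflexive spaces. The case $\kappa=0$ contains an existence theorem of Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana.

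*Keywords:* Vector optimization; Nonsmooth analysis; Invexity; Intersection theorems; Kottman constant

## 1. Introduction

In infinite dimensions, the compactness needed to solve a vector optimization problem usually comes from the weak topology. Efficient solutions exist when the feasible set is weakly compact and the sublevel sets of the objective are weakly closed (see Borwein [3] and Luc [19]). Convexity of these sets is the standard way to obtain the second condition.

Chen and Craven [6] approached differentiable nonconvex problems through a variational-like inequality. Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [22, Theorem 9] treated the nonsmooth case. Their theorem gives a weakly efficient solution for a strongly compactly Lipschitz, $P$-invex function $f$ on a closed, bounded and convex subset $K$ of a reflexive space. It requires a continuous kernel $\eta$ with $\eta(x,x)=0$, and the convexity of all the sets

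$$\Phi(x,\omega^*)=\{y\in K:(\omega^*\circ f)^0(x;\eta(y,x))<0\},\qquad x\in K,\ \omega^*\in P^*\setminus\{0\}. \tag{1}$$

As we shall see, these hypotheses force the sublevel sets of $f$ to be convex.

Later work has relaxed the classical assumptions in several ways. Gutiérrez, López and Novo [13], Gutiérrez and López [12], and Fakhar, Hajisharifi and Soltani [11] obtained Weierstrass-type theorems for coercive and noncoercive problems. These retain some form of lower semicontinuity for the topology that supplies the compactness. Bao and Mordukhovich [1] and, in finite dimensions, Kim, Mordukhovich, Pham and Tuyen [17] use Palais–Smale conditions instead. Other results assume a compactness property of the image of the feasible set; see Durea and Florea [8] and Han [14].

Here we study the problem

$$\begin{aligned}&\text{Minimize}\quad f(x)\\&\text{subject to}\quad x\in K,\end{aligned}\tag{P1}$$

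where $K$ is a nonempty subset of a Banach space $X$, and $f$ takes values in a Banach space $Y$ ordered by a closed convex cone $P\neq Y$ with nonempty interior.

Our aim is to find how far the sublevel sets may be from convex before existence is lost. The main result is Theorem 11. For invex problems it gives the following statement, in which $\operatorname{Kott}(X)\leqslant 2$ is the Kottman constant of $X$. Let $X$ be reflexive, let $K$ be closed and bounded, and let $f$ be compactly Lipschitz and $P$-invex with respect to $\eta$. If

$$d\big(y-x,\ \mathbb R_+\eta(y,x)\big)\leqslant\kappa\|y-x\|\quad(x,y\in K),\qquad \kappa\operatorname{Kott}(X)<1, \tag{2}$$

then every feasible point is dominated by an efficient solution. Neither $K$ nor the sets (1) have to be convex, and $\eta$ may be discontinuous. Theorem 11 also contains [22, Theorem 9], and it applies to problems for which both weak lower semicontinuity and the Palais–Smale condition fail. In $\ell_p$, $1<p\leqslant2$, and in a family of renormings of $\ell_2$, we show that existence fails when $\kappa\operatorname{Kott}(X)=1$.

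Our hypothesis is related to Michael's paraconvexity [21]. It is also a global, tangential counterpart of the $(\varepsilon,\delta)$-regularity of Bauschke, Luke, Phan and Wang [2]. Those notions were introduced for continuous selections and for projection algorithms, respectively. The closest intersection theorems that we know concern spaces with uniform normal structure (Maluta [20], Khamsi [16]) and convex subsets of CAT(1) spaces of radius less than $\pi/2$ (see [5, Lemma 5.1]). To our knowledge, the intersection theorem proved below and its sharp constant are new.

Section 2 collects the notation and some elementary facts. Section 3 contains the intersection theorem and the existence results. In Section 4 we prove sharpness and compare our hypothesis with the earlier ones.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $B_X$ is the closed unit ball of $X$. We write $d(x,S)$ for the distance from $x$ to $S$, with $d(x,\emptyset)=+\infty$. Topological terms refer to the norm unless we say otherwise.

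We fix a closed convex cone $P\neq Y$ and a point $e\in\operatorname{int}P$. We write $a\leqslant b$ if $b-a\in P$, and $a<b$ if $b-a\in\operatorname{int}P$. The dual cone is

$$P^*=\{\omega^*\in Y^*:\omega^*(a)\geqslant0,\ \forall a\in P\}.$$

By separation, $a\leqslant b$ if and only if $\omega^*(a)\leqslant\omega^*(b)$ for all $\omega^*\in P^*$. The *sublevel sets* of $f:K\to Y$ are

$$L(a)=\{x\in K:f(x)\leqslant a\},\qquad a\in Y.$$

A point $x_0\in K$ is a *weakly efficient solution* of (P1) if no $x\in K$ satisfies $f(x)<f(x_0)$. It is an *efficient solution* if $x\in K$ and $f(x)\leqslant f(x_0)$ imply $f(x_0)\leqslant f(x)$; for a pointed cone this is Pareto efficiency. Efficient solutions are weakly efficient, because $0\notin\operatorname{int}P$.

The cone in [22] is not assumed to be closed. Replacing it by its closure changes neither its interior nor its dual cone, and therefore leaves the weakly efficient solutions unchanged.

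For $x\in S\subset X$ and $v\in X$, the speed with which the direction $v$ leaves $S$ is measured by

$$\delta_S(x;v)=\liminf_{t\downarrow0}\frac{d(x+tv,S)}{t}.$$

The *contingent cone* of $S$ at $x$ is $T(S,x)=\{v:\delta_S(x;v)=0\}$. Thus $v\in T(S,x)$ if and only if there are $t_k\downarrow0$ and $v_k\to v$ with $x+t_kv_k\in S$. This cone contains the Clarke tangent cone, and the two coincide when $S$ is convex [7]. Since $d(\cdot,S)$ is 1-Lipschitz, the following facts are immediate.

**Proposition 1.** *Let $x\in S\subset X$ and $v,v'\in X$. Then:*

1. *$|\delta_S(x;v)-\delta_S(x;v')|\leqslant\|v-v'\|$.*
2. *$\delta_S(x;v)\leqslant d(v,T(S,x))\leqslant\|v\|$.*
3. *If $S$ is convex, then $\delta_S(x;y-x)=0$ for every $y\in S$.*

**Definition 2.** The *separation constant* of a continuous seminorm $q$ on $X$ is

$$\operatorname{sep}(q)=\sup\Big\{\inf_{m\neq n}q(x_m-x_n):(x_n)_{n\geqslant1}\subset B_X\Big\}.$$

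The number $\operatorname{Kott}(X)=\operatorname{sep}(\|\cdot\|)$ is the *Kottman constant* of $X$.

Clearly $\operatorname{Kott}(X)\leqslant2$. It is classical that $\operatorname{Kott}(\ell_p)=2^{1/p}$ for $1\leqslant p<\infty$, and that every infinite-dimensional Hilbert space has Kottman constant $\sqrt2$ (see [18]).

**Proposition 3.** *Let $\kappa\geqslant0$, let $A$ be a compact linear operator from $X$ into a Banach space, and let $q(v)=\kappa\|v\|+\|Av\|$. Then $\operatorname{sep}(q)\leqslant\kappa\operatorname{Kott}(X)$.*

**Proof.** Let $(x_n)\subset B_X$ and $\varepsilon>0$. Along some subsequence, $\|A(x_m-x_n)\|\leqslant\varepsilon$ for all $m,n$. Two terms of this subsequence, with distinct indices, are at distance at most $\operatorname{Kott}(X)+\varepsilon$. Hence $\inf_{m\ne n}q(x_m-x_n)\leqslant\kappa(\operatorname{Kott}(X)+\varepsilon)+\varepsilon$. □

For a real function $\phi$ that is Lipschitz near $x$, we denote the Clarke directional derivative [7] by

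$$\phi^0(x;v)=\limsup_{u\to x,\ t\downarrow0}\frac{\phi(u+tv)-\phi(u)}{t}.$$

**Definition 4.** We call $f$ *compactly Lipschitz* on $K$ if it is defined and locally Lipschitz on an open set containing $K$ and if, for all $x\in K$, $v\in X$ and $t_k\downarrow0$, the sequence $t_k^{-1}[f(x+t_kv)-f(x)]$ has a convergent subsequence.

The strongly compactly Lipschitz functions of Thibault [23], which are used in [22], have this property, because their difference quotients in a fixed direction approach a compact set. When $\dim Y<\infty$, every locally Lipschitz function has it.

## 3. The problem (P1) in Banach spaces

We work with two notions of generalized convexity. The first is the one used in [22], except that we allow the kernel to lie in the contingent cone.

**Definition 5.** Let $f$ be locally Lipschitz on an open set containing $K$. We say that $f$ is *$P$-invex* on $K$ with respect to $\eta:K\times K\to X$ if, for all $x,y\in K$, we have $\eta(y,x)\in T(K,x)$ and

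$$(\omega^*\circ f)^0(x;\eta(y,x))\leqslant\omega^*(f(y)-f(x)),\qquad\forall\omega^*\in P^*.$$

The second notion involves no derivative of $f$ and no continuity.

**Definition 6.** Let $q$ be a continuous seminorm on $X$. We say that $f:K\to Y$ is *$P$-quasiconvex up to $q$* if

$$\delta_{L(a)}(x;y-x)\leqslant q(y-x) \tag{3}$$

whenever $a\in Y$, $x,y\in K$, $f(x)\leqslant a$ and $f(y)<a$.

A function with convex sublevel sets satisfies (3) with $q=0$. We also recall the variational-like inequality of [22].

(VI) Find $x_0\in K$ such that for every $y\in K$ there is $\omega^*\in P^*\setminus\{0\}$ with $(\omega^*\circ f)^0(x_0;\eta(y,x_0))\geqslant0$.

The next result connects invexity with Definition 6 and with (VI). Part (b) is a standard necessary condition.

**Theorem 7.** *Let $f$ be compactly Lipschitz and $P$-invex on $K$ with respect to $\eta$.*

(a) *If $q$ is a continuous seminorm and $d(y-x,\mathbb R_+\eta(y,x))\leqslant q(y-x)$ for all $x,y\in K$, then $f$ is $P$-quasiconvex up to $q$.*

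(b) *Every weakly efficient solution of (P1) solves (VI).*

**Proof.** Let $x,y\in K$ and $v=\eta(y,x)$. Choose $t_k\downarrow0$ and $v_k\to v$ with $x+t_kv_k\in K$, and put

$$z_k=t_k^{-1}[f(x+t_kv_k)-f(x)].$$

Since $f$ is Lipschitz near $x$, we have $z_k-t_k^{-1}[f(x+t_kv)-f(x)]\to0$. After passing to a subsequence, we may therefore assume that $z_k\to z$, where

$$\omega^*(z)\leqslant(\omega^*\circ f)^0(x;v)\leqslant\omega^*(f(y)-f(x)),\qquad\forall\omega^*\in P^*. \tag{4}$$

(a) Suppose that $f(x)\leqslant a$ and $f(y)<a$. By (4), $z\leqslant f(y)-f(x)<a-f(x)$. For large $k$ we thus have $z_k\leqslant a-f(x)$ and $t_k\leqslant1$, so

$$f(x+t_kv_k)=f(x)+t_kz_k\leqslant(1-t_k)f(x)+t_ka\leqslant a.$$

Hence $\mathbb R_+v\subset T(L(a),x)$, and (3) follows from Proposition 1.

(b) If $x$ is weakly efficient, then no $z_k$ lies in the open set $-\operatorname{int}P$, and so $z\notin-\operatorname{int}P$. By separation there is $\omega^*\in P^*\setminus\{0\}$ with $\omega^*(z)\geqslant0$. The first inequality in (4) completes the proof. □

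We shall use Ekeland's principle in the following form.

**Lemma 8** (Ekeland [9]). *Let $(Z,\varrho)$ be a nonempty complete metric space, let $\varphi:Z\to\mathbb R$ be lower semicontinuous and bounded below, and let $\varepsilon>0$. Then some $z\in Z$ satisfies $\varphi(z)\leqslant\varphi(z')+\varepsilon\varrho(z,z')$ for all $z'\in Z$.*

The next lemma turns infinitesimal information into a step of fixed length, and it allows us to average directions. The argument is of a familiar kind, going back at least to Treiman's comparison of the contingent and Clarke cones [24].

**Lemma 9.** *Let $S\subset X$ be closed, let $p\in S$ and $s,c,V>0$, and let $W$ be a nonempty subset of $VB_X$. Suppose that*

$$\delta_S(u;v)<c\qquad\text{for all }v\in W\text{ and all }u\in S\text{ with }\|u-p\|\leqslant s(V+c).$$

*Then $d(p+sv,S)\leqslant sc$ for every $v\in\overline{\operatorname{co}}\,W$.*

**Proof.** We first show that if $x\in S$, $v\in W$ and $t\geqslant0$ satisfy $\|x-p\|+t(V+c)\leqslant s(V+c)$, then

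$$\|x'-x-tv\|\leqslant ct\qquad\text{for some }x'\in S. \tag{5}$$

The set

$$Z=\{(\tau,u)\in[0,t]\times S:\|u-x-\tau v\|\leqslant c\tau\}$$

contains $(0,x)$ and is complete for the metric $|\tau-\tau'|+\|u-u'\|$. Apply Lemma 8 with $\varphi(\tau,u)=-\tau$ and $\varepsilon=(2+V+c)^{-1}$. We obtain $(\tau,u)\in Z$ such that

$$\tau'-\tau\leqslant\varepsilon\big(|\tau'-\tau|+\|u'-u\|\big),\qquad\forall(\tau',u')\in Z. \tag{6}$$

Suppose that $\tau<t$. Since $\|u-p\|\leqslant\|x-p\|+\tau(V+c)\leqslant s(V+c)$, we have $\delta_S(u;v)<c$. So there are $h\in(0,t-\tau)$ and $u'\in S$ with $\|u'-u-hv\|<ch$. Then $(\tau+h,u')\in Z$, and (6) gives $h\leqslant\varepsilon h(1+V+c)<h$. This contradiction shows that $\tau=t$, and (5) holds with $x'=u$.

Now let $v=\sum_{k=1}^n\lambda_kv_k$ be a convex combination of elements of $W$. Starting from $x_0=p$, apply (5) successively with the direction $v_k$ and the time $s\lambda_k$. This produces $x_1,\dots,x_n\in S$ with

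$$\|x_k-x_{k-1}-s\lambda_kv_k\|\leqslant cs\lambda_k,\qquad\|x_k-p\|\leqslant s(\lambda_1+\dots+\lambda_k)(V+c).$$

The second inequality justifies the next application of (5). Summing the first inequalities gives $\|x_n-p-sv\|\leqslant sc$. The estimate extends to $\overline{\operatorname{co}}\,W$ by the continuity of $d(\cdot,S)$. □

We can now prove the intersection theorem. A weak limit of points chosen from the sets need not belong to any of them. We show that a short move *towards* such a limit nevertheless reduces the supremum of the distances to the sets by a fixed factor. The concluding iteration is of the type used for uniform normal structure in [16,20].

**Theorem 10.** *Let $q$ be a continuous seminorm on $X$ with $\operatorname{sep}(q)<1$. Let $(I,\preceq)$ be a nonempty directed set, and let $(S_i)_{i\in I}$ be closed subsets of $X$ with $S_j\subset S_i$ whenever $i\preceq j$. Assume that:*

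1. *$\sup_i d(0,S_i)<\infty$;*
2. *the bounded subsets of $\bigcup_iS_i$ are relatively weakly compact;*
3. *for every $i$ there is $j(i)\in I$ such that $\delta_{S_i}(x;y-x)\leqslant q(y-x)$ for all $x\in S_i$ and $y\in S_{j(i)}$.*

*Then $\bigcap_iS_i\neq\emptyset$.*

**Proof.** The function $r(w)=\sup_id(w,S_i)$ is finite and 1-Lipschitz on $X$. Since the sets are closed, it suffices to find a zero of $r$. Choose $M\geqslant0$ with $q\leqslant M\|\cdot\|$, and then $\theta$, $s\in(0,1)$ and $\gamma$ such that

$$\operatorname{sep}(q)<\theta<1,\qquad3(M+1)s<\frac{1-\theta}{2},\qquad\gamma=1-\frac{s(1-\theta)}3.$$

We claim that

$$\text{if }r(w)<R,\text{ then there is }w'\in X\text{ with }\|w'-w\|\leqslant R\text{ and }r(w')<\gamma R. \tag{7}$$

Let $r(w)<R$, and choose $y_i\in S_i$ with $\|y_i-w\|\leqslant R$ for each $i$. Let $\mathcal U$ be an ultrafilter on $I$ that contains all the tails $\{l:l\succeq i\}$. By condition 2, the family $(y_i)$ has a weak limit $z$ along $\mathcal U$. Closed convex sets are weakly closed, so

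$$z\in\overline{\operatorname{co}}\{y_l:l\in E\},\qquad\forall E\in\mathcal U. \tag{8}$$

In particular $\|z-w\|\leqslant R$. Put $w'=w+s(z-w)$.

For $k\in I$ define

$$N_k=\{l\in I:q(y_l-y_k)\leqslant\theta R\},\qquad\text{and let}\qquad G=\{k\in I:N_k\in\mathcal U\}.$$

We show that $G\in\mathcal U$. Otherwise we can choose inductively

$$k_n\in(I\setminus G)\cap\bigcap_{m<n}(I\setminus N_{k_m}),$$

because each of the finitely many sets on the right belongs to $\mathcal U$. The points $x_n=(y_{k_n}-w)/R$ then lie in $B_X$ and satisfy $q(x_m-x_n)>\theta$ for $m\neq n$. This contradicts $\operatorname{sep}(q)<\theta$.

Now fix $i\in I$. Choose $k\in G$ with $k\succeq i$, and set

$$p=y_k\in S_i,\qquad E=N_k\cap\{l:l\succeq j(i)\}\in\mathcal U,\qquad W=\{y_l-p:l\in E\}.$$

Let $V=2R$ and $c=(1+\theta)R/2$. Then $W\subset VB_X$ and $s(V+c)\leqslant3sR$. Let $l\in E$, and let $u\in S_i$ satisfy $\|u-p\|\leqslant3sR$. Proposition 1 and condition 3 give

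$$\begin{aligned}\delta_{S_i}(u;y_l-p)&\leqslant q(y_l-u)+\|u-p\|\\&\leqslant q(y_l-p)+(M+1)\|u-p\|\\&\leqslant\theta R+3(M+1)sR<c.\end{aligned}$$

By (8), $z-p\in\overline{\operatorname{co}}\,W$. Lemma 9 therefore yields $d(p+s(z-p),S_i)\leqslant sc$. Since $w'-[p+s(z-p)]=(1-s)(w-p)$, we obtain

$$d(w',S_i)\leqslant(1-s)R+sc=\Big(1-\frac{s(1-\theta)}2\Big)R.$$

The point $w'$ does not depend on $i$, so (7) follows.

Take $w_0=0$ and $R_0>r(0)$. Repeated use of (7) gives points $w_n$ with $r(w_n)<\gamma^nR_0$ and $\|w_{n+1}-w_n\|\leqslant\gamma^nR_0$. They converge in norm to a zero of $r$. □

The following theorem is our main result.

**Theorem 11.** *Let $K\subset X$ be a nonempty set whose bounded subsets are relatively weakly compact (this is automatic if $X$ is reflexive). Let $f:K\to Y$ have sublevel sets that are closed in $X$. Assume that $f$ is $P$-quasiconvex up to a continuous seminorm $q$ with $\operatorname{sep}(q)<1$. Then:*

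(a) *Every nonempty bounded sublevel set contains an efficient solution of (P1).*

(b) *Problem (P1) has a weakly efficient solution if and only if there are $a\in Y$ and a bounded sequence $(x_n)\subset K$ such that $f(x_n)\leqslant a+e/n$ for all $n$, while no $x\in K$ satisfies $f(x)<a$.*

(c) *If $K$ is bounded, then for every $x\in K$ there is an efficient solution $x_0$ with $f(x_0)\leqslant f(x)$, and the set $f(K)+P$ is closed.*

*The condition $\operatorname{sep}(q)<1$ holds for $q(v)=\kappa\|v\|+\|Av\|$ whenever $A$ is a compact linear operator, $\kappa\geqslant0$ and $\kappa\operatorname{Kott}(X)<1$.*

**Proof.** Let $C\subset Y$ be a nonempty set in which any two elements are comparable. We first prove that

$$\sup_{c\in C,\ \varepsilon>0}d\big(0,L(c+\varepsilon e)\big)<\infty\quad\Longrightarrow\quad\bigcap_{c\in C}L(c)\neq\emptyset. \tag{9}$$

Direct $I=C\times(0,\infty)$ by declaring $(c,\varepsilon)\preceq(c',\varepsilon')$ when $c'\leqslant c$ and $\varepsilon'\leqslant\varepsilon$. Put $S_{(c,\varepsilon)}=L(c+\varepsilon e)$. These sets are closed and decreasing, and they satisfy conditions 1 and 2 of Theorem 10. If $y\in S_{(c,\varepsilon/2)}$, then $f(y)<c+\varepsilon e$. Hence (3) gives condition 3 with $j(c,\varepsilon)=(c,\varepsilon/2)$. We conclude that some $x\in K$ satisfies $f(x)\leqslant c+\varepsilon e$ for all $(c,\varepsilon)\in I$. Since $P$ is closed, (9) follows.

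(a) Let $L(a)$ be nonempty and bounded, and preorder it by comparing the values of $f$. Let $\Gamma\subset L(a)$ be a nonempty chain. For $x\in\Gamma$ and $\varepsilon>0$, the set $L(f(x)+\varepsilon e)$ contains the point $x$ of the bounded set $L(a)$. So (9) applies to $C=f(\Gamma)$ and gives a lower bound for $\Gamma$, which necessarily lies in $L(a)$. By Zorn's lemma, $L(a)$ has a minimal element $x_0$. Every $x\in K$ with $f(x)\leqslant f(x_0)$ belongs to $L(a)$, so $x_0$ is an efficient solution.

(b) If $x_0$ is weakly efficient, take $a=f(x_0)$ and $x_n=x_0$. Conversely, given $a$ and $(x_n)$, apply (9) with $C=\{a\}$ to obtain $x_0\in L(a)$. The relation $f(x)<f(x_0)$ would imply $f(x)<a$. Hence $x_0$ is weakly efficient.

(c) The first assertion is (a) applied to $L(f(x))$. For the second, let $a$ lie in the closure of $f(K)+P$. For each $\varepsilon>0$, the neighbourhood $a+\varepsilon e-\operatorname{int}P$ of $a$ meets $f(K)+P$, so $L(a+\varepsilon e)\neq\emptyset$. Since $K$ is bounded, (9) gives $L(a)\neq\emptyset$, that is, $a\in f(K)+P$.

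The last statement is Proposition 3. □

We derive two consequences for invex problems.

**Corollary 12.** *Let $X$ be reflexive and let $K\subset X$ be nonempty, closed and bounded. Let $f$ be compactly Lipschitz and $P$-invex on $K$ with respect to $\eta$. Suppose that*

$$d\big(y-x,\mathbb R_+\eta(y,x)\big)\leqslant\kappa\|y-x\|+\|A(y-x)\|,\qquad\forall x,y\in K,$$

*where $A$ is a compact linear operator, $\kappa\geqslant0$ and $\kappa\operatorname{Kott}(X)<1$. Then for every $x\in K$ there is an efficient solution $x_0$ with $f(x_0)\leqslant f(x)$, and $x_0$ solves (VI). Moreover, $\omega^*\circ f$ attains its minimum on $K$ for every $\omega^*\in P^*$.*

**Proof.** The sublevel sets are closed, because $K$ and $P$ are closed and $f$ is continuous. The first assertion thus follows from Theorems 7 and 11. For the second, apply the first to $\omega^*\circ f$, with $Y=\mathbb R$ and $P=\mathbb R_+$. □

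Every $\kappa<1/2$ is therefore admissible in every reflexive space, and every $\kappa<1/\sqrt2$ is admissible in a Hilbert space. In the Hilbert case, the first inequality in (2) says, for $y\neq x$, that $\eta(y,x)$ is nonzero and makes an angle of at most $\arcsin\kappa<\pi/4$ with $y-x$.

**Corollary 13.** *Let $K$ be nonempty, convex and weakly compact. Let $f$ be $P$-invex on $K$ with respect to $\eta$, where $\eta(x,x)=0$ for all $x\in K$, and suppose that the sets (1) are convex. Then $f$ satisfies the hypotheses of Theorem 11 with $q=0$. In particular, (P1) has an efficient solution.*

**Proof.** Let $\omega^*\in P^*\setminus\{0\}$ and $g=\omega^*\circ f$. Suppose that a point $x$ of a segment $[y_1,y_2]\subset K$ satisfies $g(x)>\max\{g(y_1),g(y_2)\}$. By invexity, $y_1,y_2\in\Phi(x,\omega^*)$. By convexity, $x\in\Phi(x,\omega^*)$, which is impossible since $\eta(x,x)=0$. Thus every $\omega^*\circ f$ is quasiconvex on $K$, and

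$$L(a)=\bigcap_{\omega^*\in P^*}\{x\in K:\omega^*(f(x))\leqslant\omega^*(a)\}$$

is closed and convex. Proposition 1 now gives (3) with $q=0$. □

**Remark 14.** Corollary 13 contains [22, Theorem 9]. Its proof shows that this theorem belongs to the classical case of convex sublevel sets. We have not relied on the proof in [22], which seeks a point that satisfies the inequality in (VI) for all $\omega^*$ simultaneously. Such a point need not exist, as is shown by $K=[0,1]$, $f(x)=(x,-x)$, $P=\mathbb R_+^2$ and $\eta(y,x)=y-x$.

**Remark 15.** We add three comments on the hypotheses of Theorem 11.

(i) If $K$ has finite diameter $\Delta$, it suffices to verify $\delta_{L(a)}(x;y-x)\leqslant\kappa\|y-x\|$ when $y-x$ lies in one fixed weak neighbourhood $\{v:\max_{k\leqslant m}|\xi_k(v)|<1\}$ of the origin, where $\xi_k\in X^*$. For the remaining pairs we have $\delta_{L(a)}(x;y-x)\leqslant\Delta\max_k|\xi_k(y-x)|$. This term has the form $\|A(y-x)\|$ with $A$ of finite rank.

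(ii) Fix $\lambda\in[0,1/5)$. Suppose that each nonempty $L(a)$ has the form $\{u+H(u):u\in C\}$, where $C$ is convex and $H:C\to X$ is $\lambda$-Lipschitz. Both $C$ and $H$ may depend on $a$. Let $x=u+H(u)$ and $y=u'+H(u')$. Comparing $x+t(y-x)$ with the image of $u+t(u'-u)$ gives

$$\delta_{L(a)}(x;y-x)\leqslant2\lambda\|u'-u\|\leqslant\frac{2\lambda}{1-\lambda}\|y-x\|.$$

Since $2\lambda/(1-\lambda)<1/2$, condition (3) holds with $\operatorname{sep}(q)<1$.

(iii) Weak compactness cannot be omitted, even when $q=0$. By James's theorem [15], on every closed bounded convex set that is not weakly compact, some continuous linear functional fails to attain its infimum.

## 4. The problem (P1) in sequence spaces

In this section we show that the strict inequality in (2) cannot be relaxed. We then give a problem that satisfies (2) although it is not weakly lower semicontinuous and fails the Palais–Smale condition. The constructions are suggested by the positive part of the Hilbert sphere, a well-known source of counterexamples in CAT(1) geometry (see [10]). We view it through stereographic projection in order to make the feasible set convex.

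We write $|\cdot|$ for the norm of $\ell_2$ and $(b_n)$ for the unit vectors. The positive and negative parts of a sequence $u$ are $u^+$ and $u^-$. For $1\leqslant r\leqslant2$, Bynum's space $\ell_{2,r}$ [4] is $\ell_2$ with the norm

$$\|u\|_{2,r}=\big(|u^+|^r+|u^-|^r\big)^{1/r}.$$

Thus $\ell_{2,2}=\ell_2$. Since $|u|\leqslant\|u\|_{2,r}\leqslant2^{1/r-1/2}|u|$, the space is reflexive and its Kottman constant is at most $2^{1/r}$. The unit vectors attain this bound, so

$$\operatorname{Kott}(\ell_{2,r})=2^{1/r}. \tag{10}$$

For $x,y,\xi\in\ell_2$ define

$$N_\xi(x)=1-|x|^2+\langle\xi,x\rangle,\qquad\gamma(y,x)=\frac{|y-x|^2}{1+|x|^2},\qquad v(y,x)=y-x+\gamma(y,x)\,x. \tag{11}$$

**Lemma 16.** *With $\gamma=\gamma(y,x)$ and $v=v(y,x)$, we have*

$$N_\xi'(x)v=N_\xi(y)-(1-\gamma)N_\xi(x).$$

**Proof.** On each side, the terms containing $\xi$ add up to $\langle\xi,v\rangle$. The remaining terms are $-2\langle x,y-x\rangle-2\gamma|x|^2$ on the left and $|x|^2-|y|^2+\gamma(1-|x|^2)$ on the right. Their difference is $|y-x|^2-\gamma(1+|x|^2)=0$. □

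**Theorem 17.** *Let $Y$ and $P$ be as in Section 2, and let either*

(a) *$X=\ell_{2,r}$ with $1\leqslant r\leqslant2$, or*

(b) *$X=\ell_p$ with $1<p\leqslant2$.*

*There are a nonempty closed bounded set $K\subset X$, which is convex in case (a), a compactly Lipschitz function $f$ of class $C^\infty$ near $K$, and a continuous kernel $\eta$ with $\eta(x,x)=0$, such that $f$ is $P$-invex on $K$ with respect to $\eta$,*

$$d\big(y-x,\mathbb R_+\eta(y,x)\big)\leqslant\frac{\|y-x\|}{\operatorname{Kott}(X)},\qquad\forall x,y\in K, \tag{12}$$

*and (P1) has no weakly efficient solution.*

**Proof.** In each case we construct $K$, a continuous kernel $\eta$ that vanishes on the diagonal and satisfies (12), and a real function $g$, smooth near $K$, such that

$$\eta(y,x)\in T(K,x),\qquad g'(x)\eta(y,x)=g(y)-g(x),\qquad g>0\text{ on }K,\qquad\inf_Kg=0. \tag{13}$$

Then $f=g\,e$ is compactly Lipschitz and $P$-invex. It has no weakly efficient solution, because $g(y)<g(x)$ implies $f(y)<f(x)$. Put $\alpha=(4^{-n})_{n\geqslant1}$ and $\beta=(2^{-n})_{n\geqslant1}$.

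(a) With the notation (11), let

$$K=\{x\in\ell_2:x_n\geqslant0\ \forall n,\ |x|\leqslant1\},\qquad g=\frac{N_\alpha}{N_\beta},\qquad\eta(y,x)=\frac{N_\beta(x)}{N_\beta(y)}\,v(y,x).$$

Both $N_\alpha$ and $N_\beta$ are positive on $K$, and $g(b_n)=2^{-n}$. Fix $x,y\in K$, and write $v=v(y,x)$ and $\gamma=\gamma(y,x)$. By Lemma 16,

$$g'(x)v=\frac{N_\alpha(y)N_\beta(x)-N_\alpha(x)N_\beta(y)}{N_\beta(x)^2}=\frac{N_\beta(y)}{N_\beta(x)}\big(g(y)-g(x)\big).$$

This gives the identity in (13).

For small $t>0$, the vector $x+tv=(1-t(1-\gamma))x+ty$ has nonnegative coordinates. If $|x|<1$, it lies in $K$ for small $t$. If $|x|=1$, Lemma 16 with $\xi=0$ gives $-2\langle x,v\rangle=1-|y|^2\geqslant0$. Then $|x+tv|\leqslant1+O(t^2)$, and so $d(x+tv,K)=O(t^2)$. In both cases $v\in T(K,x)$.

To prove (12), put $\sigma_1=|(x-y)^+|$ and $\sigma_2=|(y-x)^+|$. Since $x$ and $y$ have nonnegative coordinates, $\sigma_1\leqslant|x|\leqslant1$ and $\sigma_2\leqslant|y|\leqslant1$. Also $\|x\|_{2,r}=|x|$. Therefore

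$$\|v-(y-x)\|_{2,r}=\frac{|x|}{1+|x|^2}\,(\sigma_1^2+\sigma_2^2)\leqslant\frac{\sigma_1+\sigma_2}{2}\leqslant\Big(\frac{\sigma_1^r+\sigma_2^r}{2}\Big)^{1/r}=2^{-1/r}\|y-x\|_{2,r}.$$

As $v\in\mathbb R_+\eta(y,x)$, inequality (12) follows from (10).

(b) Let $K=\{x\in\ell_p:x_n\geqslant0\ \forall n,\ \|x\|_p=1\}$. For $x\in K$, the derivative of the norm at $x$ is the norm-one functional $Jx=(x_n^{p-1})$, which depends continuously on $x$. For $x,y\in K$ we now set

$$\gamma=1-\langle Jx,y\rangle\in[0,1],\qquad v=y-x+\gamma x,\qquad g(x)=\frac{\langle\alpha,x\rangle}{\langle\beta,x\rangle},\qquad\eta(y,x)=\frac{\langle\beta,x\rangle}{\langle\beta,y\rangle}\,v.$$

Again $g>0$ on $K$ and $g(b_n)=2^{-n}$. Since $g'(x)x=0$,

$$g'(x)v=g'(x)y=\frac{\langle\beta,y\rangle}{\langle\beta,x\rangle}\big(g(y)-g(x)\big).$$

The vector $x+tv$ has nonnegative coordinates for $0\leqslant t\leqslant1$. Its norm is $1+o(t)$, because $\langle Jx,v\rangle=0$. Hence $v\in T(K,x)$, and (13) holds.

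Put $\sigma_1=\|(x-y)^+\|_p\leqslant1$, $\sigma_2=\|(y-x)^+\|_p\leqslant1$ and $m=(\sigma_1^p+\sigma_2^p)/2$. We have $\|v-(y-x)\|_p=\gamma$ and $2^{-1/p}\|y-x\|_p=m^{1/p}$. It remains to show that $\gamma\leqslant m^{1/p}$.

By Hölder's inequality, $\gamma=\langle Jx,x-y\rangle\leqslant\sigma_1$. This settles the case $\sigma_1\leqslant\sigma_2$. Suppose that $\sigma_1>\sigma_2$. Since $\|x\|_p=\|y\|_p=1$,

$$p\gamma=\sum_n\big[y_n^p-x_n^p-p\,x_n^{p-1}(y_n-x_n)\big].$$

Let $h=|y_n-x_n|$. The function $t\mapsto t^{p-1}$ is concave, so its increment over an interval does not increase when the interval moves to the right. If $y_n\geqslant x_n$, the $n$th term of the sum equals

$$p\int_0^h\big[(x_n+t)^{p-1}-x_n^{p-1}\big]\,dt\leqslant p\int_0^ht^{p-1}\,dt=h^p.$$

If $y_n<x_n$, it equals

$$p\int_0^h\big[(y_n+h)^{p-1}-(y_n+t)^{p-1}\big]\,dt\leqslant p\int_0^h\big[h^{p-1}-t^{p-1}\big]\,dt=(p-1)h^p.$$

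Using $(p-1)/p\leqslant1/2$, $\sigma_1>\sigma_2$ and $m\leqslant1$, we conclude that

$$\gamma\leqslant\frac{(p-1)\sigma_1^p+\sigma_2^p}{p}\leqslant m\leqslant m^{1/p}.\qquad\square$$

For $r=2$, Theorem 17 shows that the angle $\pi/4$ is not admissible in $\ell_2$. For $r=1$, it shows that $\kappa=1/2$ is not admissible in the class of reflexive spaces. In both cases the feasible set is convex and the objective is smooth.

The last example shows that (2), even with an arbitrarily small $\kappa$, implies neither weak lower semicontinuity nor the Palais–Smale condition. It is chosen so that everything can be computed explicitly.

**Example 18.** Let $X=\ell_2$, $Y=\mathbb R^2$, $P=\mathbb R_+^2$ and $K=\rho B_X$, where $0<\rho\leqslant1/2$. The map $F(x)=x/N_0(x)$ is a diffeomorphism of the open unit ball onto $\ell_2$. Its inverse is $u\mapsto\tau(|u|)u$, where $\tau(t)=2/(1+\sqrt{1+4t^2})$, and $F(K)$ is the closed ball of radius $\rho/(1-\rho^2)$. With the notation (11), put

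$$\eta(y,x)=\frac{N_0(x)}{N_0(y)}\,v(y,x).$$

Lemma 16 gives $F'(x)\eta(y,x)=F(y)-F(x)$. So $\eta(y,x)$ is the initial velocity of the curve $t\mapsto F^{-1}((1-t)F(x)+tF(y))$, which lies in $K$ for $0\leqslant t\leqslant1$. Hence $\eta(y,x)\in T(K,x)$. Moreover,

$$|v(y,x)-(y-x)|\leqslant|x|\,|y-x|^2\leqslant2\rho^2|y-x|.$$

Let $c=\rho/3$ and $f=(h_1\circ F,h_2\circ F)$, where

$$h_i(u)=(u_1-ic)^2+\sum_{n\geqslant2}\frac{u_n^2}{n^2},\qquad i=1,2.$$

The functions $h_i$ are smooth and convex, so $f$ is $P$-invex with respect to $\eta$. Corollary 12 applies with $\kappa=2\rho^2$ and $A=0$.

Now put $\bar x=F^{-1}(cb_1)$ and $x^{(n)}=F^{-1}(cb_1+cb_n)\in K$ for $n\geqslant2$. The point $\bar x$ is efficient, being the only minimizer of $f_1$, and

$$f(x^{(n)})=\big(c^2/n^2,\ c^2+c^2/n^2\big)\to(0,c^2)=f(\bar x).$$

The sequence $(x^{(n)})$ converges weakly to $z=\tau(\sqrt2c)\,cb_1$. Since $\tau$ is strictly decreasing, $F(z)=\mu cb_1$ for some $\mu\in(0,1)$. Hence

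$$f(z)=\big((1-\mu)^2c^2,\ (2-\mu)^2c^2\big)>f(\bar x).$$

Thus the weak limit of this minimizing sequence for $f_1$ is not even weakly efficient. No function $\omega^*\circ f$ with $\omega^*\in P^*\setminus\{0\}$ is weakly lower semicontinuous, and the sets $L(a)$ with $f(\bar x)<a<f(z)$ are not weakly closed. The same sequence shows that the weaker regular-global-inf condition of [11] fails for the weak topology. Finally, $f_1'(x^{(n)})\to0$ and $(x^{(n)})$ has no norm convergent subsequence, so the Palais–Smale condition fails as well.

## 5. Conclusions

We have shown that, for a problem with norm closed sublevel sets on a relatively weakly compact feasible set, convexity can be replaced by the quantitative condition (3) with $\operatorname{sep}(q)<1$. Every feasible point is then dominated by an efficient solution. The proof uses weak limits only to find directions along which the distance to the sublevel sets decreases, so these sets need not be weakly closed. The existence theorem [22, Theorem 9] falls under the case $q=0$. Our result complements the general theorems based on weak semicontinuity or on Palais–Smale conditions: it does not contain them, and Example 18 shows that its hypotheses do not imply theirs.

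For compactly Lipschitz invex problems on closed bounded subsets of a reflexive space $X$, existence holds whenever the kernel satisfies (2). The threshold $1/\operatorname{Kott}(X)$ is exact for $\ell_p$ with $1<p\leqslant2$ and for $\ell_{2,r}$ with $1\leqslant r\leqslant2$. We do not know the exact threshold for $\ell_p$ with $p>2$.
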